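# Brownian bump wandering without noise in an excitatory/inhibitory neural field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bumps of persistent neural activity are a standard model of parametric working memory. Their Brownian wandering accounts for the growth of recall errors and is normally attributed to noise. We prove that separate excitatory (E) and inhibitory (I) populations can produce this wandering with no noise at all. We study the deterministic, rotation-invariant E/I neural field on the ring, with a Heaviside or sufficiently steep logistic firing rate. Kernels and initial states are trigonometric polynomials of large degree, and all four kernels are positive, even and decreasing with distance. For an open set of such networks and an open set of initial states, each population holds one nearly rigid bump forever. For any initial density on that set, the rescaled bump position converges to Brownian motion with a positive diffusion coefficient. This follows from a universality theorem: the return map of a single E/I bump can approximate any smooth odd map on a symmetric trapping region, in any dimension. The networks are specially constructed, strongly coupled and nearly balanced. The effect is absent from the one-population model, from models with flat inhibition, and from the constant-gradient interface equations.

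## 1. Introduction

An animal that must remember a location for a few seconds keeps a group of similarly tuned cortical neurons active throughout the delay [13]. The peak of this activity drifts, and its final position predicts the error in the response [32]. Error variance grows roughly in proportion to the delay [31], as it would for a diffusing particle.

Neural field models explain these observations in two steps. Rotation-invariant connectivity supports a ring of stationary bumps [3], and noise pushes the bump along that ring. The resulting diffusion has been simulated, computed asymptotically [7, 9, 16], and studied by rigorous phase reduction [1, 17]. In these theories the diffusion coefficient vanishes with the noise.

Cihak, Eissa, and Kilpatrick [8] asked what is lost when the E and I populations are merged into one, or when inhibition is taken to be flat. They found that the I bump is drawn toward the E bump while the E bump is pushed away from the I bump. This pursuit enlarges the displacement caused by a random kick. Their analysis has since been extended to two interneuron types [2]. Without noise, E/I fields are known to support stationary, breathing and traveling bumps [5, 12, 28].

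Here we show that the pursuit can be the entire cause of wandering. We construct an open set of noise-free E/I networks on the ring in which a single bump, started in an open set of states, has a Brownian scaling limit (Theorem 2.1). Openness refers to trigonometric polynomials of a fixed large degree. The kernels obey Dale's law and decrease with distance, although they are strong, nearly balanced and finely tuned. The main step is to show that one E/I bump can emulate an arbitrary smooth odd map on a symmetric trapping region (Theorem 2.2). Three common simplifications of the model each rule the effect out (Proposition 3.1).

It is known that a pattern in a translation-invariant medium diffuses *if* its shape evolves in a sufficiently chaotic way [14, 23]. The difficulty is to prove such chaos for an actual field equation. Chaos has been observed numerically in neural fields with external inputs and adaptation or synaptic depression [25, 30]. Other neural field architectures can simulate Turing machines [4] or approximate prescribed dynamics over finite times [29]. We know of no earlier proof of deterministic diffusion in a neural field.

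The construction borrows three ideas. Balanced amplification [22] turns a small mismatch between the E and I profiles into motion of the bump. The exact interface equations remember past interface positions [10], so the bump interacts with its own wake, much as a walking droplet does [24]. A relaxation oscillation [19, 20] of the bump width acts as a clock. Our contribution is to use that clock to select which past positions act on the present one, so that the wake becomes a programmable memory.

We state the results in Section 2 and reduce the field to an equation for the wake in Section 3. In Section 4 we program that equation and derive the Brownian limit.

## 2. The Model

On the ring $\mathbb T=\mathbb R/2\pi\mathbb Z$ we consider the equations of [8] with the noise removed:

$$
\begin{aligned}
u_t&=-u+w_{ee}*H(u-\theta_u)-w_{ei}*H(v-\theta_v),\\
\tau v_t&=-v+w_{ie}*H(u-\theta_u)-w_{ii}*H(v-\theta_v).
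\end{aligned}\tag{2.1}
$$

Here $H$ is the Heaviside function. We also consider the logistic rate $H_\gamma(s)=1/(1+e^{-\gamma s})$.

Let $\mathcal T_N$ be the real trigonometric polynomials of degree at most $N$. A *network of degree $N$* consists of positive numbers $\theta_u,\theta_v,\tau$ and four even kernels in $\mathcal T_N$, each satisfying

$$
w(x)>0,\qquad w'(x)/\sin x<0\qquad(0\le x\le\pi),\tag{2.2}
$$

with the quotient extended by continuity. Networks form an open subset of a finite-dimensional vector space. Fourier modes of $u$ and $v$ above degree $N$ decay exponentially, and we take the invariant space $\mathcal T_N^2$ as the state space.

We call $(u,v)$ a *bump state* if $u-\theta_u$ and $v-\theta_v$ each have exactly two zeros, both simple. The active regions are then arcs $[\Delta_u-a_u,\Delta_u+a_u]$ and $[\Delta_v-a_v,\Delta_v+a_v]$, and we follow their centers continuously in $\mathbb R$. The endpoints, or *interfaces*, depend smoothly on the state. Hence (2.1) is a smooth ordinary differential equation on the open set of bump states. The bumps we construct are nearly rigid, in the sense that

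$$
\big\|u-\tfrac\pi2-\cos(\cdot-\Delta_u)\big\|_{C^2}+\|u-v\|_{C^2}+|\Delta_u-\Delta_v|<\delta .\tag{2.3}
$$

**Theorem 2.1 (wandering without noise).** *Let $\delta>0$. For every sufficiently large $N$ there is a nonempty open set of networks of degree $N$ with the following property. Each has a constant $D>0$ and a nonempty open set $\mathcal U\subset\mathcal T_N^2$, invariant under rotations and reflections, such that:*

1. *Every solution starting in $\mathcal U$ is a bump state satisfying (2.3) for all $t\ge0$.*
2. *If the initial state has any probability density on $\mathcal U$, then*
$$
\Big(\frac{\Delta_u(st)-\Delta_u(0)}{\sqrt s}\Big)_{t\ge0}\Longrightarrow\big(\sqrt D\,W_t\big)_{t\ge0}\qquad(s\to\infty)
$$
*in $C[0,\infty)$, where $W$ is standard Brownian motion.*
3. *For Lebesgue almost every initial state in $\mathcal U$, and for both signs,*
$$
\limsup_{t\to\infty}\frac{\pm\Delta_u(t)}{\sqrt{2Dt\log\log t}}=1 .
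$$

*For each of these networks the same holds with $H$ replaced by $H_\gamma$ for all sufficiently large $\gamma$, with $D$ and $\mathcal U$ depending on $\gamma$.*

To state the second theorem, we remove rotations by viewing the state from the center of the E bump. Given a reflection-invariant cross-section of the resulting flow, write $P$ for the first return map, $t_P$ for the return time, and $b$ for the displacement of the center between returns. Reflection commutes with $P$ and changes the sign of $b$. We use the same terms for the reduced systems below, which have the same symmetries.

A *target* consists of

- a nonempty compact set $A=-A\subset\mathbb R^d$ that is the closure of its interior,
- a smooth odd map $f:\mathbb R^d\to\mathbb R^d$ with $f(A)\subset\operatorname{int}A$, and
- a smooth odd function $h:\mathbb R^d\to\mathbb R$.

A system *emulates the target to accuracy $\eta$* if a cross-section contains a reflection-invariant region $\mathcal N$ with the following properties. It has smooth coordinates $(Z,Y)\in A\times B$, where $B$ is a compact convex set with nonempty interior in a finite-dimensional normed space. The map $P=(Z^+,Y^+)$ is smooth and sends $\mathcal N$ into its interior. For some length scale $\lambda>0$, the five quantities

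$$
|Z^+-f(Z)|,\quad \|D(Z^+-f(Z))\|,\quad \|DY^+\|,\quad |b/\lambda-h(Z)|,\quad e^{-t_P}\tag{2.4}
$$

are less than $\eta$ throughout $\mathcal N$. Derivatives are taken in $(Z,Y)$, and products carry the maximum norm. In words, each cycle applies $f$ to $d$ coordinates of the bump's shape, contracts the others, and moves the bump by about $\lambda h(Z)$.

**Theorem 2.2 (universality of one bump).** *Fix a target and $\eta,\delta>0$. For every sufficiently large $N$, a nonempty open set of networks of degree $N$ emulates the target to accuracy $\eta$. Solutions starting in $\mathcal N$ remain bump states satisfying (2.3). For each of these networks the same holds with $H_\gamma$ for all sufficiently large $\gamma$.*

## 3. Interface Analysis

Let $x_\pm=\Delta_u\pm a_u$ be the E interfaces and let $\alpha_\pm=|u_x(x_\pm,t)|$. Differentiating $u(x_\pm,t)=\theta_u$ gives the exact equations

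$$
\pm\alpha_\pm\dot x_\pm=u_t(x_\pm,t),\tag{3.1}
$$

and likewise for $v$. The right side depends only on the four current interfaces. The gradients $\alpha_\pm$ depend on their whole history.

### 3.1. Simplifications that prevent wandering

**Proposition 3.1.** *The following hold for as long as the solution remains a bump.*

*(a) In the one-population model $u_t=-u+w*H(u-\theta)$, with $w$ continuous and even and $u(\cdot,0)\in C^1$, the center travels a total distance of at most $\pi$.*

*(b) In (2.1), let $w_{ei}$ be constant and let $w_{ee}$ satisfy (2.2). If $\Delta_u(0)=0$ and $\|u(\cdot,0)-\frac\pi2-\cos\|_{C^1}\le\delta$ with $0<\delta\le\frac12$, then $|\Delta_u(t)|<3\delta$.*

*(c) In any network, replace the two gradients of each population in (3.1) by one positive constant, as in [8]. Then $\Delta_u(t)$ is monotone.*

*Proof.* (a) At both interfaces $u_t$ equals $F(a)=\int_0^{2a}w-\theta$, where $a$ is the half-width. Thus

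$$
\dot a=\tfrac12(\alpha_+^{-1}+\alpha_-^{-1})F(a),\qquad \dot\Delta=\tfrac12(\alpha_+^{-1}-\alpha_-^{-1})F(a).
$$

Since $F$ is Lipschitz, $a$ cannot cross a zero of $F$, so it is monotone in $(0,\pi)$. The claim follows from $|\dot\Delta|\le|\dot a|$.

For the other parts, let $J$ be even, $2\pi$-periodic and nonincreasing on $[0,\pi]$. It is a nondecreasing function of $\cos x$, so

$$
J(c-y)\ge J(c+y)\qquad(c,y\in[0,\pi]).\tag{3.2}
$$

Applying (3.2) to $w$ shows that $w*\mathbf 1_{[-a,a]}$, whose derivative is $w(x+a)-w(x-a)$, is again such a function.

(b) Put $c=3\delta$ and $r(y,t)=u(c-y,t)-u(c+y,t)$ for $0<y<\pi$. Initially $r\ge(2\sin c-\pi\delta)\sin y>0$. While $|\Delta_u|\le c$, inequality (3.2) gives $r_t\ge-r$, so $r$ stays positive. But $\Delta_u=c$ would force $r(a_u,t)=0$. The value $-c$ is excluded in the same way.

(c) Both centers are at rest when $\Delta_u-\Delta_v\in\pi\mathbb Z$, so this difference never crosses $\pi\mathbb Z$. With $J=w_{ei}*\mathbf 1_{[-a_v,a_v]}$, the velocity $\dot\Delta_u$ is a positive multiple of $J(\Delta_u-\Delta_v-a_u)-J(\Delta_u-\Delta_v+a_u)$. By (3.2) it has one sign. ∎

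We therefore need a reduction that keeps both the tuning of inhibition and the memory in the gradients.

### 3.2. Strongly coupled limit

We will pass through several limits, using the following lemma at each stage.

**Lemma 3.2.** *Emulation to accuracy $\eta$ is preserved by:*

*(a) any sufficiently $C^1$-small perturbation of the vector field that respects the symmetries;*

*(b) adjoining finitely many* passive *variables $\xi$. This means that $\dot\xi=-\xi$, that the symmetries act on $\xi$ by linear isometries, and that $\xi$ enters the other equations smoothly and symmetrically, the original system being recovered at $\xi=0$. The new variables may be confined to an arbitrarily small ball.*

*Proof.* Part (a) follows from transversality, compactness and the strict inequalities in the definition.

For (b), replace $B$ by $B\times\{|\xi|\le\sigma^2\}$ and give the new factor the norm $|\xi|/\sigma$. The returned value $\xi^+$ is $e^{-t_P}$ times a rotation of $\xi$. The two off-diagonal blocks of the derivative of the return map have norm $O(\sigma)$. The old diagonal block changes by $o(1)$, and the new one has norm $e^{-t_P}+o(1)$. Take $\sigma$ small. ∎

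For even $\omega,\rho\in\mathcal T_n$, define the *edge system* for $y_\pm\in\mathbb R$ and $\psi\in\mathcal T_n$ by

$$
\dot y_\pm=\pm\psi(y_\pm),\qquad
\psi_t=-\psi+\int_{y_-}^{y_+}\omega(y-y')\,dy'+\sum_\pm\rho(y-y_\pm)\psi(y_\pm).\tag{3.3}
$$

We write $y_\pm=p\pm z$ and call $p$ the center.

**Proposition 3.3.** *If an edge system emulates a target to accuracy $\eta$, then the conclusion of Theorem 2.2 holds for that target, that $\eta$, and every $\delta>0$.*

*Proof.* Let $\kappa(x)=\frac12(1+\cos x)$, let $C_0=\|\rho\|_\infty+1$, and let $\bar\omega$ be the mean of $\omega$. For $m\in4\mathbb N$ and $M>0$ set

$$
\begin{aligned}
w_{ei}&=M\kappa+C_0,& w_{ii}&=w_{ei}-\rho(mx),\\
w_{ee}&=w_{ei}+\kappa,& w_{ie}&=w_{ee}-\rho(mx)-\omega(mx)/M,
\end{aligned}\tag{3.4}
$$

with $\tau=1$, $\theta_u=\pi/2$ and $\theta_v=\pi/2-\pi\bar\omega/M$. For fixed $m$ and large $M$, each kernel is positive and has $w'(x)/\sin x=-M/2+O(1)$. So this is a network.

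Write $H_u=H(u-\theta_u)$ and $H_v=H(v-\theta_v)$. Then (2.1) reads

$$
\begin{aligned}
u_t&=-u+\kappa*H_u+(\kappa+C_0/M)*M(H_u-H_v),\\
M(u-v)_t&=-M(u-v)+\omega(m\,\cdot)*H_u+\rho(m\,\cdot)*M(H_u-H_v).
\end{aligned}\tag{3.5}
$$

Let $\mathcal V$ be the space of pairs with $u\in\mathcal T_1$ and $u-v\in\{\psi(m\,\cdot):\psi\in\mathcal T_n\}$. By (3.5), the synaptic terms lie in $\mathcal V$ for every state. Hence $\mathcal V$ is invariant, and for $N\ge\max(1,mn)$ the component of the state orthogonal to $\mathcal V$ is passive.

On $\mathcal V$ we use coordinates $(R,p,z,\psi)$ defined by

$$
u-\theta_u=R\,[\cos(x-p/m)-\cos a],\qquad a=\frac\pi2+\frac zm,\qquad
v-\theta_v=u-\theta_u-\frac{\psi(mx)}{mM}.
$$

The E interfaces are $x_\pm=\pm\pi/2+y_\pm/m$, so $mx_\pm\equiv y_\pm$ modulo $2\pi$. Both have gradient $\alpha=R\sin a$.

*The limit $M\to\infty$.* The I interfaces are smooth functions of the coordinates and of $1/M$, and they equal $x_\pm\mp\psi(y_\pm)/(mM\alpha)+O(M^{-2})$. For every smooth $g$ it follows that

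$$
g*M(H_u-H_v)\to\frac1{m\alpha}\sum_\pm g(x-x_\pm)\psi(y_\pm),
$$

in $C^1$ with respect to the coordinates, uniformly on compact sets. Also, with $y=mx$,

$$
\omega(m\,\cdot)*H_u=\pi\bar\omega+\frac1m\int_{y_-}^{y_+}\omega(y-y')\,dy',\qquad
\kappa*H_u=a+\sin a\cos(x-p/m).
$$

The constant $\pi\bar\omega$ cancels $M(\theta_u-\theta_v)$. We obtain $\dot y_\pm$ from (3.1), using $\kappa(2a)=\cos^2a$, and $\dot R$ from the coefficient of $\cos(x-p/m)$ in $u_t$. The limiting system is

$$
\begin{aligned}
\pm\alpha\dot y_\pm&=z-\frac m2\sin\frac{2z}m+\frac{\psi(y_\pm)+\cos^2\!a\;\psi(y_\mp)}{\alpha},\\
\dot R&=-R+\sin a+\frac{\cos a}{2m\alpha}\,[\psi(y_+)+\psi(y_-)],\\
\psi_t&=-\psi+\int_{y_-}^{y_+}\omega(y-y')\,dy'+\frac1\alpha\sum_\pm\rho(y-y_\pm)\psi(y_\pm).
\end{aligned}
$$

*The limit $m\to\infty$.* The dimension of this system does not depend on $m$. It converges in $C^1$ on compact sets to a system in which $\dot R=1-R$ and which equals (3.3) at $R=1$. There $R-1$ is passive.

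We now apply Lemma 3.2 four times. We adjoin $R-1$, take $m$ large, take $M$ large, and adjoin the complement of $\mathcal V$. At each stage the orbit segments between returns fill a compact set. So these choices also make $R-1$, $\cos a$, $\|u-v\|_{C^2}$ and the complementary component as small as we wish, which gives (2.3). Lemma 3.2(a) then gives an open set of networks.

*Logistic rates.* Write $H_\gamma(s)=\int H(s-r)H_\gamma'(r)\,dr$ and fix a small $r_0>0$. The part $|r|>r_0$ is a function of $s$ whose supremum and Lipschitz constant tend to zero as $\gamma\to\infty$. The part $|r|\le r_0$ averages the Heaviside vector field over nearby thresholds, on which it depends smoothly. So the vector fields converge in $C^1$ on compact sets of bump states, and Lemma 3.2(a) applies. ∎

To leading order these networks satisfy $\dot\Delta_u=M(\Delta_u-\Delta_v)$. This is the pursuit law of [8], in the regime where repulsion and attraction are large and nearly equal.

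### 3.3. The bump width as a clock

Let $\Sigma$ and $G$ be odd trigonometric polynomials and let $K>0$. In (3.3) choose

$$
\rho=\Sigma',\qquad\omega=\Sigma'+G'-K/2,
$$

and define a number $\zeta$ and a mean-zero function $\phi$ by

$$
\psi(y)=\Sigma(y-y_-)-\Sigma(y-y_+)-K\zeta+\phi(y).
$$

The time derivative of the two $\Sigma$ terms is exactly the last sum in (3.3). The edge system therefore becomes

$$
\dot z=\Sigma(2z)-K\zeta+\tfrac12[\phi(p+z)+\phi(p-z)],\qquad\dot\zeta=z-\zeta,\tag{3.6}
$$

$$
\dot p=\tfrac12[\phi(p+z)-\phi(p-z)],\qquad\phi_t=-\phi+G(y-p+z)-G(y-p-z).\tag{3.7}
$$

We call $\phi$ the *wake*. We will make (3.6) an oscillator that is almost unaffected by the wake. Then $z(t)$ can be treated as a prescribed signal in (3.7).

Let $S$ be smooth, with nondegenerate critical points $z_-<z_+$, with $S'>0$ between them and $S'<0$ outside. Suppose that $\zeta_\pm=S(z_\pm)$ satisfy $z_-<\zeta_-<\zeta_+<z_+$. Suppose also that the two outer inverse branches $S_\pm^{-1}$ are defined on $[\zeta_-,\zeta_+]$. Fix $\zeta_0\in(\zeta_-,\zeta_+)$ and put $\hat z=S_+^{-1}(\zeta_0)$.

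The periodic *relaxation signal* $z_S(t)$ starts from $(\hat z,\zeta_0)$ and obeys $\dot\zeta=z-\zeta$. It follows $z=S_+^{-1}(\zeta)$ until $\zeta=\zeta_+$, then follows $z=S_-^{-1}(\zeta)$ until $\zeta=\zeta_-$, and so on. Results like the next lemma are classical [19]. We include a proof of the form we need.

**Lemma 3.4.** *Let $F_0$ and $F$ be smooth and bounded, with bounded derivatives, and consider*

$$
\dot z=K(S(z)-\zeta)+F_0(z,X),\qquad\dot\zeta=z-\zeta,\qquad\dot X=F(z,X).
$$

*Let $\Phi$ be the period map of $\dot X=F(z_S(t),X)$. For $z$ in a small closed interval about $\hat z$ and $X$ in a compact set, the return map to $\{\zeta=\zeta_0,\ z>z_+\}$ converges in $C^1$ to $(z,X)\mapsto(\hat z,\Phi(X))$ as $K\to\infty$. The return time converges to the period of $z_S$.*

*Proof.* Where $|S(z)-\zeta|\ge\sigma$, the variable $z$ moves at speed at least $K\sigma-C$. The orbit therefore tracks the upper branch until $\zeta=\zeta_+-\sigma$. Since $\dot\zeta$ is positive and bounded away from zero near the fold, the orbit leaves the fold within a further time $O(\sigma)$ and jumps to the lower branch. The other fold is the same.

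Letting $\sigma\to0$ gives the usual convergence to the relaxation cycle [20]. The return time converges, $z\to z_S$ in $L^1$, and $X$ converges uniformly.

For the derivative, fix $z_a\in(z_+,\hat z)$ below the initial interval, and fix $z_b\in(S_-^{-1}(\zeta_+),z_-)$. The crossings of these two levels divide the orbit into five stages. The first, third and fifth are *attracting*: there $S'\le-c<0$, and their durations are bounded below. The second and fourth each contain a fold and a jump.

Suppose that a tangent vector enters a stage with

$$
|\delta z|+K|\delta\zeta|+|\delta X|\le C .
$$

We claim that it leaves with $\delta z,\delta\zeta=O(1/K)$, and that $\delta X$ obeys $\delta\dot X=F_X\,\delta X$ up to a total error $O(1/K)$. Composing the five stages and using $z\to z_S$ in $L^1$ then proves the lemma.

*Attracting stages.* Measure time from the start of the stage and put $\mathcal E=K|\delta\zeta|+|\delta X|$. The variational equations give

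$$
|\delta z(t)|\le Ce^{-cKt/2}+C\int_0^te^{-cK(t-s)/2}\mathcal E(s)\,ds,\qquad
\dot{\mathcal E}\le CK|\delta z|+C\mathcal E .
$$

Thus $K\int_0^t|\delta z|\le C+C\int_0^t\mathcal E$. Gronwall's inequality yields $\mathcal E\le C$ and $|\delta z|\le Ce^{-cKt/2}+C/K$.

Moreover $\ddot z=(KS'+O(1))\dot z-K(z-\zeta)+O(1)$, so $\dot z=(z-\zeta)/S'(z)+o(1)$ at the end of the stage. The velocity there is bounded and uniformly transverse to the exit section. The variation of the exit time is therefore $O(1/K)$, and the claim follows.

*Fold stages.* Consider the descent from $z_a$ to $z_b$; the ascent is symmetric. Put

$$
q=\zeta-F_0/K,\qquad \nu=-\dot z=K(q-S(z)),\qquad r=z-q-(F_0+\partial_XF_0\cdot F)/K,
$$

so that $\dot q=r+\nu\,\partial_zF_0/K$. Until $z$ is a small fixed distance past the fold, we have $r\ge c$. After that we have $q-S(z)\ge c$. Now $\nu>0$ initially, and $\dot\nu=Kr$ at any zero of $\nu$. It follows that throughout the stage

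$$
\nu>0,\qquad Kr/\nu\ge cK/\nu-C .
$$

We may therefore use $z$ as the independent variable. Variations at fixed $z$, differentiated in time along the reference orbit, satisfy

$$
\delta\dot q=-\Big(1+\frac{Kr}\nu\Big)\delta q+O\Big(\frac{1+\nu}K\Big)|\delta X|,\qquad
\delta\dot X=F_X\,\delta X-\frac K\nu F\,\delta q .
$$

For $\mathcal E=K|\delta q|+|\delta X|$ this gives

$$
\dot{\mathcal E}+(cK-C)\frac K\nu|\delta q|\le C(1+\nu)\mathcal E .
$$

Since $\int(1+\nu)\,dt\le C$, we obtain $\mathcal E\le C$ and $\int(K/\nu)|\delta q|\,dt\le C/K$. This proves the claim. ∎

A *clock* is a periodic step function $z(t)$ with values in $(0,\pi/2)$ whose period consists of two phases. Writing $\zeta(t)=\int_0^\infty e^{-s}z(t-s)\,ds$, we require:

- on the *high phase*, which contains $t=0$ in its interior, $z$ is nonincreasing and greater than $\max\zeta$;
- on the *low phase*, $z$ is constant and less than $\min\zeta$.

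The *driven system* is (3.7) with a prescribed clock, where $G\in\mathcal T_n$ and $\phi$ ranges over the mean-zero elements of $\mathcal T_n$. Its return map is the period map, viewed from $p$.

**Proposition 3.5.** *If a driven system emulates a target to accuracy $\eta$, then so does an edge system.*

*Proof.* The function $\zeta(t)$ increases strictly on the high phase and decreases strictly on the low phase. Let $[\zeta_-,\zeta_+]$ be its range and let $\zeta_0=\zeta(0)$. On each phase, $z$ is a nonincreasing step function of $\zeta$. One of these functions lies above $\zeta_+$ and the other below $\zeta_-$.

Approximate them, away from their jumps, by the strictly decreasing branches $S_\pm^{-1}$ of a function $S$ as in Lemma 3.4. Keep the branches in fixed compact subsets of $(\zeta_+,\pi/2)$ and $(0,\zeta_-)$. The travel times $\int d\zeta/(S_\pm^{-1}(\zeta)-\zeta)$ then converge uniformly. So $z_S$ converges to the clock almost everywhere, and its period converges too. The period map of (3.7) consequently converges in $C^1$. Fix an $S$ for which emulation persists.

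Next consider (3.6)–(3.7) with $KS(z)$ in place of $\Sigma(2z)$. The wake stays bounded, so after a cutoff Lemma 3.4 applies with $X=(p,\phi)$. For large $K$ we obtain emulation, with $B$ replaced by its product with an interval about $\hat z$.

Fix such a $K$. Since $2z$ stays in a compact subset of $(0,\pi)$, there is an odd trigonometric polynomial $\Sigma$ with $\Sigma(2z)$ arbitrarily $C^1$-close to $KS(z)$ there. Any wake modes added to accommodate the degree of $\Sigma$ are passive. Lemma 3.2 completes the proof. ∎

## 4. Analysis of chaotic bump motion

In (3.7), each interface feels the past positions of the other through $G$. The argument of $G$ contains the sum of the present and past values of $z$. If these sums are all different, separate pieces of $G$ can prescribe how each moment of the cycle acts on each later moment. We first describe the computation and then build it into $G$.

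### 4.1. Programs

A *program* acts on a position $p\in\mathbb R$ and a list of stored positions, called *registers*. Initially $p=p_0$, and $d$ input registers hold $p_0+Z_1,\dots,p_0+Z_d$. The program is a finite sequence of instructions of two kinds.

- A *rest* leaves $p$ fixed and creates a register holding $p$.
- A *move* reads some existing registers $p_j$ and runs $dp/ds=\sum_jg_j(p-p_j)$ for unit time. Each $g_j$ is smooth, odd and globally Lipschitz.

The program *computes* $(f,h)$ if it ends at $p=p_0+h(Z)$, and $d$ designated rests create output registers holding $p_0+h(Z)+f_k(Z)$ for $k=1,\dots,d$.

**Lemma 4.1.** *The pair $(\mathrm{id},0)$ is computed by a program. Every smooth odd pair $(f,h)$ is a $C^1$ limit, on any compact set, of computed pairs.*

*Proof.* Begin with a rest, which stores $p_0$. Call a function $\xi(Z)$ available if some register holds $p_0+\xi(Z)$. A move with $g_j(q)=-cq$ and $g_k(q)=cq$ adds $c(p_j-p_k)$ to $p$. The current position can always be stored. So we can move to, and store, any linear combination of available functions. This proves the first statement.

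Let $\Phi_\sigma$ be the flow of an odd vector field $g$. Moving to $p_0+\xi$ and running $dp/ds=\sigma g(p-p_0)$ makes $\Phi_\sigma(\xi)$ available. Then $(\Phi_\sigma(\xi)-\xi)/\sigma$ can be made available too, and it tends to $g(\xi)$ in $C^1$ on compact sets as $\sigma\to0$.

Take $\xi$ linear, and take $g$ to be an odd power cut off far from the origin. Odd powers of linear forms span the odd polynomials, which are $C^1$-dense among smooth odd functions on compact sets. ∎

The last step is the standard ridge-function argument [27].

We may assume that every program starts with a rest followed by $d$ *loading moves*, where the $k$th adds $Z_k$ to $p$. That move reads the $k$th input through $g(q)=-q$ and reads no other input. Later instructions can undo these displacements.

### 4.2. Storing registers in the wake

**Proposition 4.2.** *Every target is emulated to any accuracy by a driven system.*

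*Proof.* By Lemma 4.1 we may assume that $(f,h)$ is computed by a program. System (3.7) is unchanged when $y,p,z,\phi,G$ are scaled by a common factor. So we work on a circle of length $16L$ and rescale by $\lambda=\pi/(8L)$ at the end. Below, $T$ is a large parameter, and constants $C$ do not depend on it.

**Step 1: the schedule.** One period consists of

$$
\text{block 1},\quad\text{pause 1},\quad\text{block 2},\quad\text{pause 2},\quad\text{block 3},\quad\text{pause 3},
$$

starting at $t=0$. Block 1 is the program for $(f,h)$. Blocks 2 and 3 are programs for $(\mathrm{id},0)$. The inputs of each block are the outputs of the preceding block, cyclically.

Each instruction occupies a time slot of length 1, and each pause occupies a slot of length $T$. The period is $T_*=3T+T_0$, where $T_0$ is the number of instructions.

The *ideal path* with input $Z$ starts at $p=0$ and is constant on rests and pauses. It performs a move beginning at time $t_i$ at the rate

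$$
\frac{ds}{dt}=\frac{e^{-(t-t_i)}}{1-e^{-1}} .\tag{4.1}
$$

We also need an *ideal history* $p_Z$ on the interval $[-T_1,0]$ made up of the previous pause 2, block 3 and pause 3. It is zero on both pauses, and on block 3 it runs the program with input $Z$. Its output registers hold $Z_1,\dots,Z_d$, and $p_{-Z}=-p_Z$.

Choose $Q$, independent of $T$, so that ideal paths and histories satisfy $|p|<Q/2-1$ for all $Z$ in an open ball containing $A$.

**Step 2: the clock and the kernel.** Give pause 1 the number $0$. Number the other slots $1,\dots,J$ in cyclic order, starting with block 2. On slot $j$ let $z(t)=z_j$, where

$$
z_0=L,\qquad z_j=3L+\beta_j\quad(j\ge1),\qquad\beta_j=4Q\,2^{J-j},\qquad L=10\,e^{T_*}\beta_1 .
$$

The filtered signal satisfies $L<\zeta\le3L+\beta_1-2Le^{-T_*}<3L$, and all levels lie in $(0,4L)$. After rescaling, $z$ is therefore a clock, with slot 0 as its low phase. The sums $\beta_i+\beta_j$ with $i\le j$ differ from one another by at least $4Q$.

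Call $(i,j)$ a *reading pair* if move $i$ reads the register created by rest $j$. Let $g_{ij}$ be the function used, and let $t_{ij}$ be the time from the start of that rest to the start of the move. Then $t_{ij}\le T+T_0$.

Let $\chi$ be a smooth even cutoff, equal to 1 on $[-Q,Q]$ and supported in $[-2Q,2Q]$. Define an odd $16L$-periodic function $G$ by setting, for $0\le y\le8L$,

$$
G(y)=\sum_{(i,j)}c_{ij}\,(\chi g_{ij})(y-z_i-z_j),\qquad c_{ij}=\frac{e^{t_{ij}}}{(e-1)(1-e^{-1})}.
$$

Then $\|G\|_{C^3}\le Ce^T$. The influence of a past state on $\dot p$ is given by

$$
\Gamma(z,z',q)=\tfrac12\big[G(q+z+z')-G(q+z-z')-G(q-z+z')+G(q-z-z')\big].
$$

Differences of levels, and sums involving $z_0$, lie far from the support of $G$. The remaining sums are well separated, and $G$ and $g_{ij}$ are odd. Hence, for $|q|\le Q$,

$$
\Gamma(z_i,z_j,q)=\Gamma(z_j,z_i,q)=c_{ij}\,g_{ij}(q)\quad\text{if $(i,j)$ is a reading pair},\tag{4.2}
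$$

and $\Gamma$ vanishes for all other pairs of levels.

**Step 3: coordinates.** The ideal history leaves the wake

$$
\phi_Z(y)=\int_{-T_1}^0e^s\big[G(y-p_Z(s)+z(s))-G(y-p_Z(s)-z(s))\big]\,ds .\tag{4.3}
$$

Only block 3 depends on $Z$, and it has weight $O(e^{-T})$. The first two $Z$-derivatives of $\phi_Z$ are therefore bounded in $C^1$, uniformly in $T$. Also $\phi_{-Z}(y)=\phi_Z(-y)$.

If $i$ is the $k$th loading move of block 1, put

$$
\ell_k\phi=\tfrac12(1-e^{-1})\,e^{-t_i}\,[\phi(z_i)-\phi(-z_i)].
$$

Then $|\ell_k\phi|\le\|\phi\|_\infty$, and (4.2) gives $\ell\phi_Z=Z$ for $\ell=(\ell_1,\dots,\ell_d)$.

We now pass to trigonometric polynomials. Let $\Pi_n$ be Fourier truncation, and choose odd trigonometric polynomials $e_k$ with $\ell_je_k=\delta_{jk}$. The driven system will use the kernel $\Pi_nG$. Set

$$
\tilde\phi_Z=\Pi_n\phi_Z+\sum_k(Z_k-\ell_k\Pi_n\phi_Z)\,e_k ,
$$

so that $\ell\tilde\phi_Z=Z$. Given $T$, take $n$ so large that $\Pi_nG-G$ and $\tilde\phi_Z-\phi_Z$ are smaller than $e^{-10T}$, together with their derivatives of order at most three in $(y,Z)$.

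Let $\mathcal N$ consist of the wakes

$$
\phi=\tilde\phi_Z+e^{-T/2}Y,\qquad Z\in A,\quad Y\in B.
$$

Here $B$ is the set of mean-zero trigonometric polynomials of degree at most $n$ with $\ell Y=0$ and $\|Y\|_{C^1}\le1$. Since $Z=\ell\phi$, the pair $(Z,Y)$ gives smooth coordinates. The region $\mathcal N$ is reflection invariant. We measure tangent vectors to $B$ in the *supremum* norm.

Write $\mathcal O(\varepsilon)$ for a quantity that is bounded by $C\varepsilon$ together with its first derivative in $(Z,Y)$. For a function of $y$, we require the bound on its value in $C^1$ and the bound on its $(Z,Y)$-derivative in the supremum norm.

**Step 4: the path over one period.** Start from $p(0)=0$ with a wake in $\mathcal N$, and extend $p$ to negative times by $p_Z$. Solving the linear equation for $\phi$ in (3.7) gives

$$
\dot p(t)=\int_{-T_1}^te^{s-t}\,\Gamma\big(z(t),z(s),p(t)-p(s)\big)\,ds+\tfrac12e^{-t-T/2}\big[Y(p+z)-Y(p-z)\big],\tag{4.4}
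$$

up to a truncation error of size $Ce^{-10T}$. While $|p|\le Q/2$, formula (4.2) leaves three kinds of contribution to the integral.

1. *Intended readings.* Here $t$ lies in move $i$, and $s$ lies in the latest occurrence of a rest $j$ that it reads. The weight $c_{ij}e^{s-t}$, as a function of the positions of $s$ and $t$ within their slots, does not depend on $T$. Its integral over $s$ is exactly (4.1).
2. *Older occurrences of that rest.* These contribute at most $Ce^{-T_*}$.
3. *Reversed readings.* Here $t$ lies in rest $j$, and $s$ lies in an earlier occurrence of move $i$. Then $t-s\ge T_*-t_{ij}-1$, so the contribution is at most $Ce^{2t_{ij}-T_*}\le Ce^{-T}$. This estimate is the reason for having three pauses.

The same bounds hold for the derivatives of these terms with respect to the path, in the supremum norm. During a pause the integral vanishes.

If only the intended readings are kept, (4.4) is solved by the ideal path. The number of slots is fixed. On unit slots the intended terms have $C^2$ bounds independent of $T$, and on pauses they are absent. All other terms, and their first derivatives, have time integrals at most $Ce^{-T/2}$.

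Apply Gronwall's inequality slot by slot to (4.4) and to its variational equation. It shows that $p$ differs from the ideal path by $\mathcal O(e^{-T/2})$ on $[0,T_*]$. In particular $|p|<Q/2$ throughout, and

$$
p(T_*)=h(Z)+\mathcal O(e^{-T/2}).\tag{4.5}
$$

Late in the period we need sharper estimates. Let $p^\sharp$ be the position at the start of block 3. Let $p^\sharp+Z_k^\sharp$ be the position at the start of the $k$th output rest of block 2. The comparison with the ideal path gives

$$
Z^\sharp=f(Z)+\mathcal O(e^{-T/2}).\tag{4.6}
$$

After pause 1, the unintended terms in (4.4) have time integral $\mathcal O(e^{-T})$. So $p$ is constant up to $\mathcal O(e^{-T})$ on each output rest of block 2 and on pause 2. Block 3 then follows its program, with input $Z^\sharp$ and starting point $p^\sharp$, to the same accuracy.

On pause 3 only the $Y$ term and the truncation error remain, and $t\ge2T$ there. For $\hat p(s)=p(T_*+s)-p(T_*)$ we conclude that

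$$
\hat p=p_{Z^\sharp}+\mathcal O(e^{-T})\ \text{ on }[-T_1,-T],\qquad
\hat p=\mathcal O(e^{-2T})\ \text{ on }[-T,0].\tag{4.7}
$$

**Step 5: the new wake.** Viewed from $p(T_*)$, and up to truncation error, the final wake is

$$
\phi^+(y)=e^{-T_*}\phi(y+p(T_*),0)+\int_{-T_*}^0e^s\big[G(y-\hat p(s)+z(s))-G(y-\hat p(s)-z(s))\big]\,ds .
$$

The first term is $\mathcal O(e^{-2T})$, because $\|\phi(\cdot,0)\|_{C^1}\le Ce^T$. The part $s<-T_1$ of the integral is $\mathcal O(e^{-2T}e^T)$.

Compare the rest of the integral with (4.3) at $Z^\sharp$, using (4.7). In each range, multiply the weight $e^s$, the size of $G$ and the error in the path. The difference is $\mathcal O(e^{-T}e^Te^{-T})$ on $[-T_1,-T]$ and $\mathcal O(e^Te^{-2T})$ on $[-T,0]$. Hence

$$
\phi^+=\tilde\phi_{Z^\sharp}+\mathcal O(e^{-T}).
$$

Applying $\ell$ gives $Z^+=Z^\sharp+\mathcal O(e^{-T})$. The uniform bounds on the $Z$-derivatives of $\tilde\phi_Z$, together with (4.6), now yield

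$$
Z^+=f(Z)+\mathcal O(e^{-T/2}),\qquad Y^+=e^{T/2}\big(\phi^+-\tilde\phi_{Z^+}\big)=\mathcal O(e^{-T/2}).
$$

For large $T$, the return map therefore sends $\mathcal N$ into its interior. Together with (4.5) and $t_P=T_*$, these estimates give all the bounds in (2.4). ∎

**Proof of Theorem 2.2.** Apply Propositions 4.2, 3.5 and 3.3 in that order. ∎

### 4.3. A hyperbolic attractor

Fix $k\ge1$, identify $\mathbb R^{2k}$ with $\mathbb C^k$, and take the target

$$
A=\{\tfrac12\le|Z_j|\le2\text{ for all }j\},\qquad f_j(Z)=Z_j^3/|Z_j|^3,\qquad h(Z)=\operatorname{Re}Z_1 .\tag{4.8}
$$

We cut $f_j$ off near $Z_j=0$. The map $f$ is odd and triples each angle. The case $k=1$ suffices for Theorem 2.1.

**Lemma 4.3.** *Suppose that a network emulates (4.8) with $\eta$ sufficiently small. Then $\Lambda=\bigcap_{n\ge0}P^n(\mathcal N)$ is a topologically mixing hyperbolic attractor with $k$ unstable directions. It contains a fixed point at which $b>0$.*

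*Proof.* As a first return map of a smooth flow, $P$ is a diffeomorphism onto its image. Let $\vartheta\in\mathbb T^k$ be the angles of $Z$, and absorb the moduli into $Y$, which still ranges over a convex set. For small $\eta$, in maximum norms,

$$
P(\vartheta,Y)=\big(3\vartheta+\varepsilon(\vartheta,Y),\,Y^+(\vartheta,Y)\big),\qquad|\varepsilon|,\ \|D\varepsilon\|,\ \|DY^+\|\le\tfrac1{10}.
$$

If $|\delta Y|\le|\delta\vartheta|$, then $|\delta\vartheta^+|\ge2.9\,|\delta\vartheta|$ and $|\delta Y^+|\le0.1\,|\delta\vartheta|$. If a nonzero image vector has $|\delta\vartheta^+|\le|\delta Y^+|$, its preimage must therefore have $|\delta\vartheta|<|\delta Y|$, and then $|\delta Y^+|\le0.1\,|\delta Y|$. The cone criterion [15] shows that $\Lambda$ is hyperbolic, with $k$ unstable directions.

Let $(s_j)_{j\in\mathbb Z}$ be a full orbit of $s\mapsto3s$ on $\mathbb T^k$. Consider the equations

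$$
r_j=\tfrac13\big(r_{j+1}-\varepsilon(s_j+r_j,Y_j)\big),\qquad Y_j=Y^+(s_{j-1}+r_{j-1},Y_{j-1})
$$

for bounded sequences. The right side is a contraction, so there is a unique solution. It satisfies $|r_j|\le1/20$, and $(s_j+r_j,Y_j)$ is a full orbit of $P$.

Conversely, every full orbit $(\vartheta_j,Y_j)$ in $\mathcal N$ arises in this way from exactly one sequence, namely

$$
s_j=\vartheta_j+\sum_{i\ge0}3^{-i-1}\varepsilon(\vartheta_{j+i},Y_{j+i}).
$$

This formula gives a continuous bijection from the compact set $\Lambda$ to the space of full orbits of the tripling map. It conjugates $P$ to the shift, which is topologically mixing.

The orbit $s_j\equiv0$ gives a fixed point with $|\vartheta|\le1/20$. There $b/\lambda\ge\frac12\cos\frac1{20}-\eta>0$. ∎

### 4.4. Brownian wandering

We use three published facts about a topologically mixing hyperbolic attractor $\Lambda$ of a $C^2$ diffeomorphism $P$ with trapping region $\mathcal N$.

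**(F1)** There is a unique Sinai–Ruelle–Bowen (SRB) measure $\mu$ on $\Lambda$. It is ergodic, and its conditional measures on unstable manifolds are equivalent to volume. The stable manifolds of points of $\Lambda$ cover $\mathcal N$ and form an absolutely continuous foliation [6, 33].

**(F2)** Let $b$ be Hölder with $\int b\,d\mu=0$, and put $b_n=\sum_{j<n}b\circ P^j$. Then $\sigma^2=\lim n^{-1}\int b_n^2\,d\mu$ exists. It vanishes only if $b$ sums to zero over every periodic orbit [6, 26]. If $\sigma>0$, then under $\mu$ the sums $b_n$ satisfy the functional central limit theorem and the law of the iterated logarithm, with variance $\sigma^2$ [11, 18].

**(F3)** This functional central limit theorem then holds under every probability measure that is absolutely continuous with respect to $\mu$ [34].

**Proof of Theorem 2.1.** Apply Theorem 2.2 to the target (4.8), with $\eta$ as in Lemma 4.3. Let $\mathcal U$ consist of the states obtained from $\operatorname{int}\mathcal N$ by rotating and then flowing for a time in $(0,1)$. This set is open, and it is invariant under rotations and reflections. Part 1 holds by Theorem 2.2. A density on $\mathcal U$ induces a density on $\mathcal N$.

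Reflection preserves $\mathcal N$ and commutes with $P$, so it preserves the unique SRB measure. It reverses $b$, and hence $\int b\,d\mu=0$. The fixed point in Lemma 4.3 has $b>0$, so $\sigma>0$ by (F2).

By (F1), an absolutely continuous probability measure on $\mathcal N$ can be coupled to a probability measure absolutely continuous with respect to $\mu$, so that coupled points lie on the same stable manifold. Their orbits converge exponentially. The Birkhoff sums of $b$, and of $t_P$, along the two orbits therefore differ by amounts that stay bounded in $n$.

Facts (F2) and (F3) now give the functional central limit theorem for $b_n$ under every density on $\mathcal N$. The same coupling gives the law of the iterated logarithm at Lebesgue almost every point. With the ergodic theorem, it also shows that the number $n(t)$ of returns by time $t$ satisfies

$$
\frac{n(t)}t\to\frac1{\bar t}\quad\text{almost everywhere},\qquad\bar t=\int t_P\,d\mu .
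$$

Finally, $\Delta_u(t)-\Delta_u(0)=b_{n(t)}+O(1)$. The standard random change of time [21] gives parts 2 and 3, with

$$
D=\sigma^2/\bar t>0 .
$$

The argument uses only emulation and symmetry, so it applies to $H_\gamma$ as well. ∎

## 5. Discussion

We have shown that a rotation-invariant E/I field can lose a stored location by diffusion without noise, heterogeneity, adaptation or external input. In these networks, reducing the noise cannot make the memory last indefinitely.

To see this, add to (2.1) a term $\epsilon^{1/2}dW$, where $W$ is any Wiener process in $\mathcal T_N^2$, with any correlation between the populations. Fix an error tolerance and an initial state that satisfies part 3 of Theorem 2.1. The noise-free bump exceeds the tolerance at some finite time. By continuous dependence on the forcing, the noisy bump has done so by the same time with probability tending to one as $\epsilon\to0$.

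The results also bear on interface approximations. Freezing the gradients leaves four equations whose noise-free solutions never reverse direction, by Proposition 3.1(c). With the gradients free, the same four interfaces can support attractors with any prescribed number of unstable directions, by Lemma 4.3. The gradient corrections suggested as an extension in [8] can therefore change the long-time behavior qualitatively.

Our theorems establish existence and local robustness. They do not show that deterministic wandering is common. The kernels (3.4) are large multiples of $1+\cos x$ with comparatively small, finely structured corrections, and the construction uses I-to-I coupling. We have not estimated the size of the open set of networks or the value of $D$, and both may be very small. It remains open whether the effect occurs for the exponential kernels of [8], and whether the diffusion coefficient with weak noise converges to the deterministic value found here.
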